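# Minimum Cost Hyperassignments with Clique Inequalities: A Sharp Threshold for Cuts and Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperassignment problem models regularity in vehicle rotation planning. Borndörfer and Heismann bounded the denominators of its LP relaxation and found that clique inequalities strengthen this relaxation considerably. We determine the worst-case price of the strengthening for directed hypergraphs with $n$ vertices in which each hyperarc has equal head and tail cardinality at most $k$. We consider three quantities: the number of clique inequalities needed to reach the bound given by all of them, the support size of an extreme point, and the bit length of its denominators. For fixed $k$, all three are $O(n)$. The best constant factor is $2^{2^{(4+o(1))k}}$ as $k\to\infty$. For $k\le\frac14\log_2\log_2 n$, all three are at most $n^{1+o(1)}$. For $(\frac14+\varepsilon)\log_2\log_2 n\le k\le n^{o(1)}$, their worst-case value is $n^{(2+o(1))k}$, which matches the number of all possible hyperarcs up to the $o(1)$ term.

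## 1 Introduction

A vehicle rotation plan assigns a successor to every trip of a railway timetable. Borndörfer and Heismann [5] reward regular plans by joining repeated connections into hyperarcs, which leads to the minimum cost hyperassignment problem (HAP). Their instances have few vertices and many hyperarcs; the largest has 1312 vertices and about 1.4 million hyperarcs. It therefore matters which features of the model are controlled by the number $n$ of vertices.

Suppose that each hyperarc has equal head and tail cardinality at most $k$. An extreme point of the canonical LP relaxation has at most $2n$ nonzero entries. By the determinant bound of [5], its denominators have $O(n\log k)$ bits. The computations in [5], however, rely on clique inequalities, and neither estimate covers these. We ask whether such estimates survive, and how many clique inequalities have to be added.

We show that linearity in $n$ survives. Our main result is a construction showing that the constant factor must be doubly exponential in $k$. The upper and lower bounds have the same leading constant in the top exponent, and they locate a sharp threshold at $k=\frac14\log\log n$. The construction needs large $k$ and uses general hypergraphs, not timetables.

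Earlier work on these clique inequalities concerns their strength and their representation. Chan and Lau [7] proved an integrality gap of at most $(r+1)/2$ for unweighted matching in $r$-uniform hypergraphs, and gave a formulation of polynomial size for fixed $r$. For an extended formulation in partitioned hypergraphs see [6], and for the Gomory depth of the inequalities see [8]. Closest to our upper bound is the result of Balogh et al. [4] that there are at most $\binom nr^{\binom{2r}{r}/2}$ maximal intersecting families of $r$-sets on $n$ points. For our three quantities, the best earlier bounds that we know of are the generic ones of linear programming, which are of order $n^{2k}$, or $n^{2k}\log n$ for the bit length.

## 2 Notions on Cliques and Relaxations

We use the terminology of [5]. Logarithms are binary, $[m]=\{1,\dots,m\}$, and $x(K)=\sum_{a\in K}x_a$.

**Definition 2.1 (Bounded Directed Hypergraph).** A directed hypergraph $D=(V,A)$ has hyperarcs $a=(T_a,H_a)$ with nonempty tail $T_a\subseteq V$ and nonempty head $H_a\subseteq V$. It is *$k$-bounded* if $|T_a|=|H_a|\le k$ for all $a\in A$. We put $\delta^{\rm out}(v)=\{a:v\in T_a\}$ and $\delta^{\rm in}(v)=\{a:v\in H_a\}$.

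**Definition 2.2 (Clique, Clique Polytope).** Let $E$ be a finite family of nonempty sets, with repetitions allowed. The elements of these sets are called *points*. A *clique* is a pairwise intersecting subfamily. The *clique polytope* is
$$Q(E)=\{x\in\mathbb R^E_{\ge0}: x(K)\le1\text{ for all cliques }K\}.$$
A clique $K$ is *tight* for $x$ if $x(K)=1$.

We regard a hyperarc $a$ as the set $(T_a\times\{\rm out\})\cup(H_a\times\{\rm in\})$. Two hyperarcs thus intersect if their tails meet or their heads meet. For a cost function $c:A\to\mathbb R$, the *clique relaxation* of the HAP is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{a\in A}c_ax_a&&&&\text{(CLP)}\\
\text{subject to}\quad&x(\delta^{\rm out}(v))=x(\delta^{\rm in}(v))=1&&\forall v\in V&&\text{(i)}\\
&x\ge0&&&&\text{(ii)}\\
&x(K)\le1&&\forall\text{ cliques }K\subseteq A.&&\text{(iii)}
\end{aligned}
$$

Omitting (iii) gives the canonical relaxation (LP). The integral solutions of either program are the hyperassignments.

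**Definition 2.3 (Cuts, Support, Bit Length).** Taking maxima over all $k$-bounded directed hypergraphs with $n$ vertices for which (CLP) is feasible, we define:

- $\gamma(n,k)$ is the maximum, over all cost functions, of the least number of clique inequalities whose addition to (LP) gives the optimum value of (CLP);
- $\sigma(n,k)$ is the maximum number of nonzero entries of an extreme point of (CLP);
- $\beta(n,k)$ is the maximum logarithm of the least common denominator of an extreme point of (CLP).

Since $|A|\le n^{2k}$, Carathéodory's theorem, Cramer's rule and Hadamard's inequality give the generic bounds
$$\gamma(n,k),\ \sigma(n,k)\le n^{2k},\qquad \beta(n,k)\le kn^{2k}\log n.\tag{1}$$

## 3 Numerical Complexity of the Relaxations

We first settle the strength of the determinant bound $\prod_{a\in A}|T_a|$ for (LP). The example in [5] has $2s+1$ vertices and denominator $2s$. The standard device of repeated division shows that the bound itself is attained.

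**Proposition 3.1.** *For all integers $k_1,\dots,k_s\ge2$, there is a directed hypergraph with $1+\sum_i k_i$ vertices, consisting of arcs and of $s$ hyperarcs with head and tail cardinalities $k_1,\dots,k_s$, for which the only solution of (LP) has an entry $1/(k_1\cdots k_s)$.*

*Proof.* Let $V$ be the disjoint union of $\{u_0\}$ and sets $U_i$ of size $k_i$, and fix $u_i\in U_i$. Take the hyperarcs $(U_i,U_i)$, an arc from each vertex of $U_i$ to $u_{i-1}$, and an arc from $u_0$ to each vertex outside $\{u_0,\dots,u_{s-1}\}$.

Let $1-\tau_i$ be the value of $(U_i,U_i)$, and put $\tau_0=1$. Every arc leaving a vertex of $U_i$ has value $\tau_i$, and so does every arc from $u_0$ into $U_i$. The ingoing equation at $u_{i-1}$ reads $k_i\tau_i=\tau_{i-1}$. This determines all values. The remaining equation, the outgoing one at $u_0$, holds because $\sum_i(k_i-1)\tau_i+\tau_s=1$. □

In particular, $2s+1$ vertices allow the denominator $2^s$. We now turn to (CLP) and put
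$$R_k=(2k)^{\frac12\binom{4k}{2k}}.$$

**Theorem 3.2.** *For all $n$ and $k$,*
$$\gamma(n,k)\le nR_k,\qquad\sigma(n,k)\le nR_k,\qquad\beta(n,k)\le\tfrac12nR_k\log R_k.$$

The reason is that few cliques can be tight at the same time. We use Frankl's skew set-pair theorem [9]: if $X_1,Y_1,\dots,X_m,Y_m$ are sets of size at most $r$ with $X_i\cap Y_i=\emptyset$ for all $i$ and $X_i\cap Y_j\ne\emptyset$ for $i<j$, then $m\le\binom{2r}r$. Applying it to cliques, with each pair listed twice, is the idea of [4]. The averaging step below removes the dependence on the number of points.

**Lemma 3.3.** *Let all sets in $E$ have size at most $r$, and let $x\in Q(E)$ be strictly positive. Then each $e_0\in E$ lies in at most $r^{\binom{2r}r/2}$ tight cliques.*

*Proof.* Let $\mathcal K$ be any collection of at least two tight cliques containing $e_0$. Put
$$C=\bigcap\mathcal K,\qquad W=\Big(\bigcup\mathcal K\Big)\setminus C,\qquad\eta=1-x(C)>0.$$
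For each point $v\in e_0$, the family $C\cup\{e\in W:v\in e\}$ is a clique. Every member of $W$ meets $e_0$, so $x(W)\le r\eta$. On the other hand,
$$\sum_{e\in W}x_e\,|\{K\in\mathcal K:e\in K\}|=\sum_{K\in\mathcal K}x(K\setminus C)=|\mathcal K|\,\eta.$$
Hence some $e\in W$ lies in at least $|\mathcal K|/r$ members of $\mathcal K$. Some member of $\mathcal K$ omits $e$. Since that member is tight and $x_e>0$, it contains a set $f$ disjoint from $e$.

Start with the collection $\mathcal K_0$ of all tight cliques containing $e_0$, which we may assume to be nonempty. As long as $|\mathcal K_{i-1}|\ge2$, choose $e_i,f_i$ for $\mathcal K_{i-1}$ as above, and put $\mathcal K_i=\{K\in\mathcal K_{i-1}:e_i\in K\}$. The process ends with $|\mathcal K_m|=1$, and $|\mathcal K_0|\le r^m$.

The sets $e_1,\dots,e_m$ lie in a common clique. So do $e_1,\dots,e_{j-1},f_j$ for each $j$. Frankl's theorem therefore applies to
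$$(e_1,f_1),\dots,(e_m,f_m),(f_m,e_m),\dots,(f_1,e_1)$$
and gives $2m\le\binom{2r}r$. □

*Proof of Theorem 3.2.* Let $U\subseteq A$, and let $x\in Q(U)$ be strictly positive. The $n$ cliques $\delta^{\rm out}(v)\cap U$ cover $U$, so $x(U)\le n$. By Lemma 3.3 with $r=2k$, the number of tight cliques in $U$ is
$$\sum_{K\subseteq U\text{ tight}}x(K)\le R_k\,x(U)\le nR_k.\tag{2}$$

Now let $x$ be an extreme point of (CLP) with support $U$. The equations (i), restricted to $U$, are equations of tight cliques. Hence $x|_U$ is the unique solution of the equations of some $|U|$ distinct tight cliques in $U$. By (2), $|U|\le nR_k$. Each column of this square $0/1$ system has at most $R_k$ ones, so its determinant has modulus at most $R_k^{|U|/2}$. This proves the bounds on $\sigma$ and $\beta$.

For $\gamma$, take an optimal dual solution with multipliers $z_K\ge0$ for (iii). We may assume $z\ne0$. Keep the multipliers of (i) fixed. The dual solution remains optimal if $z$ is replaced by any $z'\ge0$ with
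$$\sum_Kz'_K=\sum_Kz_K,\qquad\sum_{K\ni a}z'_K\ge\sum_{K\ni a}z_K\quad\forall a\in A.$$
Choose such a $z'$ that maximizes $\sum_K|K|z'_K$. By duality for this auxiliary program, there are $\mu\in\mathbb R$ and $\lambda\in\mathbb R^A_{\ge0}$ with $|K|+\lambda(K)\le\mu$ for all cliques, and with equality whenever $z'_K>0$. Then $\mu>0$, and $x_a=(1+\lambda_a)/\mu$ defines a strictly positive point of $Q(A)$. Every clique used by $z'$ is tight for this point. By (2) there are at most $nR_k$ of them, and their inequalities suffice to certify the optimum value. □

## 4 Hypergraphs that Need Many Clique Inequalities

We show next that the doubly exponential factor in Theorem 3.2 is necessary.

**Theorem 4.1.** *There are a constant $k_0$ and integers $t_k=2^{4k-O(\sqrt{k\log k})}$ such that, for all $k\ge k_0$ and $n\ge64k$, each of $\gamma(n,k)$, $\sigma(n,k)$ and $\beta(n,k)$ is at least*
$$\min\Big\{\Big(\frac n{64k}\Big)^{2k-14},\ n\,2^{t_k}\Big\}-2n.$$

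As in Proposition 3.1, we build a chain in which each link halves a value. Now, however, there are far more links than vertices. Each link receives an address. Additional sets, called selector sets, ensure that a clique of maximum weight spells out one address and meets the chain only in the corresponding link.

Throughout this section $k$ is sufficiently large. Points are divided into *left* and *right* points. A family is *balanced* if each of its sets has exactly $k$ points on each side.

### 4.1 Reduction to Set Families

**Lemma 4.2.** *Let $E$ be a balanced family on at most $n$ points. Suppose that an extreme point $x$ of $Q(E)$ has at least $L$ positive entries, one of which is at most $2^{-L}$. Then $\sigma(n,k)\ge L$, $\beta(n,k)\ge L$ and $\gamma(n,k)\ge L-2n$.*

*Proof.* Delete the sets of value zero; $x$ remains extreme. The remaining sets are distinct, since otherwise weight could be shifted in both directions between two equal sets.

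Let $V$ be the set of points, extended to size $n$. For each $e\in E$, take a *forward* hyperarc from its left part to its right part and a *backward* hyperarc in the opposite direction. Give both the value $x_e$. At each $v\in V$, add a loop $(\{v\},\{v\})$ of value $1-\sum_{e\ni v}x_e$. The resulting vector $\bar x$ satisfies (i) and (ii).

A forward hyperarc never intersects a backward one, and distinct loops do not intersect. A clique without a loop therefore corresponds to a clique of $E$. A clique containing the loop at $v$ is contained in $\delta^{\rm out}(v)$ or $\delta^{\rm in}(v)$. Thus (iii) holds. The forward and backward parts of any solution of (CLP) lie in $Q(E)$ and determine the loop values. Hence $\bar x$ is extreme, which proves the claims on $\sigma$ and $\beta$.

Let $U$ be the support of $\bar x$. The cost functions for which $\bar x$ is optimal form a full-dimensional cone. For a collection $\mathcal C$ of fewer than $|U|-2n$ cliques, consider the cost functions that agree on $U$ with a linear combination of the $2n$ rows of (i) and the rows of $\mathcal C$. They form a proper subspace. Choose $c$ in the cone and outside all of these finitely many subspaces.

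If (LP) together with such a collection $\mathcal C$ had the optimum value of (CLP), then $\bar x$ would be optimal for it. Complementary slackness would put $c$ into the subspace of $\mathcal C$, a contradiction. □

### 4.2 A Long Path with Odd Cycles

For even $g\ge2$, let $G(S,g)$ be the graph with nodes $(j,i)$, where $j\in[S]$ and $0\le i\le g$. It consists of the odd cycles $(j,0),(j,1),\dots,(j,g),(j,0)$ and the path $(1,0),\dots,(S,0)$. It is 3-colorable and has maximum degree at most 4.

We represent this graph by disjointness of small sets. For such Kneser representations see [10], and for the case of paths and cycles see [1]. The random step in the following proof adapts an argument of Alon [2].

**Lemma 4.3.** *There are an even $g\ge2$, an integer $S=2^{4k-O(\sqrt{k\log k})}$, and sets $B(v)$ for the nodes of $G(S,g)$ such that two distinct nodes are adjacent if and only if their sets are disjoint. At most $4k$ points are used, and each set has at most $k-10$ points on each side.*

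*Proof.* Put $h=\lceil\sqrt{k\log k}\rceil$ and $s=1800h$. Let $g$ be the largest even integer with $gh/2+s\le k-10$. Let $\Sigma$ be the set of $h$-subsets of $[2h]$, and put $S=|\Sigma|^g$. We have $gh=2k-O(h)$ and $4^h/(2h+1)\le|\Sigma|\le4^h$. Hence $\log S=4k-O(\sqrt{k\log k})$.

List $\Sigma^g$ as a Gray code $\omega_1,\dots,\omega_S$, so that consecutive words differ in one position. Let $\kappa_i$ replace the first $i$ symbols of a word by their complements in $[2h]$, and put $\kappa=\kappa_g$. Give the node $(j,i)$ the label
$$\kappa^{i+j}(\kappa_i(\omega_j)).$$
The labels of adjacent nodes are complementary in all but at most one position. For the edge between $(j,g)$ and $(j,0)$, this uses that $g$ is even. A node is determined by its label, by $i$, and by the parity of $j$. Each label therefore occurs at most $2(g+1)$ times.

Take the points $(\nu,z)\in[g]\times[2h]$, on the left if $\nu\le g/2$ and on the right otherwise. Call a position $\nu$ *exceptional* for a node $v$ if the label of some neighbor is not complementary to that of $v$ at $\nu$. Each node has at most four exceptional positions. Let $B'(v)$ consist of the points $(\nu,z)$ for which $\nu$ is not exceptional and $z$ belongs to the $\nu$-th symbol of the label of $v$.

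Adjacent nodes receive disjoint sets. Conversely, if $B'(u)\cap B'(v)=\emptyset$, then the two labels are complementary in all but at most eight positions. For a given $v$, the number of such nodes $u$ is at most
$$\Delta=2(g+1)g^8\,4^{8h}.$$

We repair the nonadjacent pairs among these with $s$ new left points. Independently for each new point, mark each node with probability $1/5$, and give the point to every marked node without a marked neighbor. The sets of adjacent nodes remain disjoint. Two nonadjacent nodes both receive a given point with probability at least $5^{-2}(4/5)^8>1/150$. A pair thus remains unrepaired with probability at most $\exp(-12h)$.

This event depends on the marks at no more than ten nodes, and the marks at one node affect at most $5\Delta$ such events. The Lovász local lemma, see [3], states that events of probability at most $p$, each mutually independent of all but $d$ others, can all be avoided if $\mathrm e\,p(d+1)\le1$. It applies with $d=50\Delta$, because $\ln\Delta=16h\ln2+O(\log k)$ and $16\ln2<12$.

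The resulting sets have at most $gh/2+s\le k-10$ points on each side. They use at most $2gh+s\le4k$ points. □

### 4.3 An Addressed Chain

Fix $g$ and $S$ as in Lemma 4.3.

**Lemma 4.4.** *Let $q,t,N$ be positive integers with $q(t+1)\le S$. Assume that either $N=1$ and $q\le2k-14$, or $q=6$. Put $L=N2^{qt}$. Then there is a balanced family on at most $32kN2^t$ points whose clique polytope has an extreme point with at least $L$ positive entries, one of which is at most $2^{-L}$.*

*Proof.* We first treat $N=1$. Put $M=2^{qt}$.

**The sets.** The graph $G(S,g)$ contains the disjoint union of $q$ copies of $G(t,g)$ as an induced subgraph. Denote its nodes by $(\ell,j,i)$, where $\ell\in[q]$. There are two kinds of *selector sets*:

- a *bit set* $b(\ell,j,i)$ at the node $(\ell,j,i)$, for each $\ell\in[q]$, $j\in[t]$ and $i\in[g]$;
- a *prefix set* $p(\ell,w)$ at the node $(\ell,|w|,0)$, for each $\ell\in[q]$ and each binary word $w$ with $1\le|w|\le t$. It is *full* if $|w|=t$.

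The *chain sets* are $y_0,\dots,y_M$ and $z_m^1,\dots,z_m^5$ for $m\in[M]$. *Link* $m$ consists of $y_{m-1}$, $y_m$ and $z_m^1,\dots,z_m^5$. It has six *cells*:
$$
\begin{aligned}
C_m^1&=\{y_{m-1},z_m^1\},&C_m^2&=\{z_m^1,y_m,z_m^2\},&C_m^3&=\{z_m^2,z_m^3\},\\
C_m^4&=\{z_m^3,z_m^4\},&C_m^5&=\{z_m^4,z_m^5\},&C_m^6&=\{z_m^5,y_m\}.
\end{aligned}
$$
Assign the $M$ elements of $(\{0,1\}^t)^q$ to the links as *addresses*, so that consecutive addresses differ in exactly one of their $q$ components.

Each selector set takes the color of its node in a fixed proper 3-coloring. The chain sets receive seven further colors: one for each superscript of $z$, one for $y_m$ with even $m$, and one for $y_m$ with odd $m$. The members of a link thus have distinct colors.

**The points.** The sets contain exactly the following points.

1. A selector set at node $v$ contains $B(v)$.
2. For each $\ell$ and $j$, one point is shared by $b(\ell,j,1)$ and all $p(\ell,w)$ with $|w|=j$ and last letter 1. Another is shared by $b(\ell,j,g)$ and all $p(\ell,w)$ with $|w|=j$ and last letter 0.
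3. For each non-full $p(\ell,w)$, one point is shared by $p(\ell,w)$, $p(\ell,w0)$ and $p(\ell,w1)$.
4. For each full $p(\ell,w)$ and each chain color, one point is shared by $p(\ell,w)$ and all sets of that color in links whose address has $\ell$-th component $w$.
5. For each selector color and each chain color, one point is shared by all sets of these two colors, except the full prefix sets.
6. For each $i\in[6]$ and each parity, one point is shared by all members of the cells $C_m^i$ with $m$ of that parity.
7. Each color has its own reserve of $k$ left and $k$ right points. Each set is filled up from the reserve of its color to exactly $k$ points on each side.

Points of type 4 are left points for odd $\ell$ and right points for even $\ell$. Points of types 2, 3, 5 and 6 are left points.

Before step 7, a selector set has at most ten points outside $B(v)$. A chain set lies in one link or in two consecutive links. It therefore has at most $\lceil q/2\rceil+1$ points of type 4 on each side, three points of type 5, and at most three of type 6. Since $\lceil q/2\rceil+7\le k$, step 7 is possible. The resulting family $E$ is balanced, and its number of points is at most
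$$4k+2qt+q2^t+7q2^t+21+12+20k\le32k2^t.$$

**Intersections.** Selector sets at adjacent nodes have different colors, so they can share only points of types 2 and 3. This gives (a)–(c) below. A full prefix set and a chain set can share only points of type 4, which gives (d).

- **(a)** The sets $b(\ell,j,i)$ and $b(\ell,j,i+1)$ are disjoint.
- **(b)** For $|w|=j$, the set $p(\ell,w)$ meets $b(\ell,j,1)$ if and only if $w$ ends in 1. It meets $b(\ell,j,g)$ if and only if $w$ ends in 0.
- **(c)** For $|w'|=|w|+1$, the sets $p(\ell,w)$ and $p(\ell,w')$ meet if and only if $w$ is a prefix of $w'$.
- **(d)** A full set $p(\ell,w)$ meets a chain set if and only if the latter lies in a link whose address has $\ell$-th component $w$.
- **(e)** The maximal cliques within a link are its six cells.

To see (e), note that two members of link $m$ can share only points of type 6. Distinct links of equal parity have no common member, so the points for the parity of $m$ describe exactly the cells of link $m$. The only members with points for the other parity are $y_{m-1}$, for $i\in\{2,6\}$, and $y_m$, for $i=1$. These create no further intersection. The resulting intersection graph has $C_m^2$ as its only triangle, and (e) follows.

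Let link $m$ have the address $(w_1,\dots,w_q)$. Define $K_m$ to consist of

- all $p(\ell,w)$ for which $w$ is a nonempty prefix of $w_\ell$, including $w_\ell$ itself, and
- all $b(\ell,j,i)$ for which $i$ is congruent modulo 2 to the $j$-th letter of $w_\ell$.

These sets lie at distinct nodes. Those at nonadjacent nodes meet by Lemma 4.3, and those at adjacent nodes meet by (b) and (c). Each of them meets every member of link $m$ in a point of type 4 or 5. Hence all the families $K_m\cup C_m^i$ are cliques.

**A feasible point.** Put $\theta=1/|E|$. Bit sets have level 0 and weight 1. A prefix set $p(\ell,w)$ has level $|w|$ and weight $\theta^{|w|}$. Chain sets have level $t+1$, and their weights are $\theta^{t+1}$ times
$$2^{-m}\ \text{ for }y_m,z_m^2,z_m^4,\qquad1-2^{-m}\ \text{ for }z_m^3,z_m^5,\qquad1-2^{1-m}\ \text{ for }z_m^1.\tag{3}$$
Every cell has weight $\theta^{t+1}$. Every clique $K_m\cup C_m^i$ therefore has weight
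$$\Omega=\frac{qtg}2+q\sum_{j=1}^t\theta^j+\theta^{t+1}.$$

We claim that no clique $K$ is heavier. All sets of level greater than $j$ together weigh at most $\theta^j$. Consequently, if $K$ has as many sets as $K_m$ on each level below some $j\le t$, and fewer on level $j$, then its weight is at most $\Omega$. Suppose that $K$ has weight greater than $\Omega$. We go through the levels in order.

By (a), $K$ contains at most $g/2$ bit sets for each pair $(\ell,j)$. It must therefore contain exactly $g/2$ for each pair. At most $g/2-1$ of them have an index in $\{2,\dots,g-1\}$, so $K$ contains $b(\ell,j,1)$ or $b(\ell,j,g)$. By (b), all words $w$ of length $j$ with $p(\ell,w)\in K$ have the same last letter.

It follows that $K$ has at most one set on level 1 for each $\ell$, and hence exactly one. Inductively, (c) gives at most one set on level $j\le t$ for each $\ell$, and hence exactly one. In particular, $K$ contains full prefix sets $p(1,w_1),\dots,p(q,w_q)$. Let $m$ be the link with address $(w_1,\dots,w_q)$.

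Consider a chain set in $K$. It lies in one link, or in two links whose addresses differ in a single component. By (d), each $w_\ell$ is the $\ell$-th component of one of these addresses. Thus $(w_1,\dots,w_q)$ is itself one of them, and the chain set lies in link $m$. By (e), all chain sets of $K$ lie in one cell. So $K$ has weight at most $\Omega$, a contradiction.

**The extreme point.** Dividing the weights by $\Omega$ gives a point of the face
$$F=\{x\in Q(E):x(K_m\cup C_m^i)=1\text{ for all }m,i\}$$
that is positive at $y_0$. Hence $F$ has an extreme point $x$ with $x(y_0)>0$, and $x$ is also extreme in $Q(E)$.

On $F$, the six cells of a link have the same value. Comparing cells 3 and 4, cells 5 and 6, and cells 1 and 2 gives
$$x(z_m^2)=x(z_m^4)=x(y_m),\qquad x(y_{m-1})=x(y_m)+x(z_m^2)=2x(y_m).$$
Thus all $x(y_m)$ are positive, and $x(y_M)\le2^{-M}$. This settles $N=1$.

**Several copies.** For $q=6$, take $N$ copies on disjoint point sets, numbered $\rho=0,\dots,N-1$. Before step 7, replace $y_M$ of copy $\rho$ and $y_0$ of copy $\rho+1$ by their union, for each $\rho<N-1$. This merged set belongs to both copies and has at most $20\le k$ points on each side. Fill it up from its reserve in copy $\rho$.

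Two distinct sets of one copy can meet only in points of that copy, so (a)–(e) remain valid. Moreover, every clique lies within one copy. This is clear if it contains an unmerged set. Otherwise it consists of one merged set or of two consecutive ones.

Keep $\theta$, and in copy $\rho$ replace $m$ by $m+\rho M$ in the exponents of (3). The weights then agree on the merged sets, and the argument above applies within each copy. The face defined by the equations of all copies has an extreme point whose first $y$-entry is positive and is halved $NM=L$ times. □

*Proof of Theorem 4.1.* Put $t_k=\lfloor S/(2k)\rfloor-1$. Then $q(t+1)\le S$ whenever $q\le2k$ and $t\le t_k$.

If $64k\le n\le2^{t_k}$, apply Lemma 4.4 with $N=1$, $q=2k-14$ and $t=\lfloor\log(n/(32k))\rfloor$. The family has at most $n$ points, and $L\ge(n/(64k))^{2k-14}$.

If $n>2^{t_k}$, take $q=6$, $t=\lceil t_k/2\rceil$ and $N=\lfloor n/2^{t_k}\rfloor$. Since $32k2^t\le2^{t_k}$ for large $k$, the family again has at most $n$ points. Here
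$$L\ge\frac n{2^{t_k+1}}\,2^{3t_k}\ge n\,2^{t_k}.$$
In both cases Lemma 4.2 completes the proof. □

## 5 The Threshold

Theorems 3.2 and 4.1 combine as follows.

**Theorem 5.1.** *Let $\varphi$ be any of $\gamma$, $\sigma$ and $\beta$, and fix $\varepsilon>0$.*

1. *As $k\to\infty$, $\ \sup_n\varphi(n,k)/n=2^{2^{(4+o(1))k}}$.*
2. *If $n\to\infty$ and $k\le\frac14\log\log n$, then $\varphi(n,k)\le n^{1+o(1)}$.*
3. *If $n\to\infty$ and $(\frac14+\varepsilon)\log\log n\le k\le n^{o(1)}$, then $\varphi(n,k)=n^{(2+o(1))k}$.*

*Proof.* Theorem 3.2 gives $\varphi(n,k)\le nR_k^2$, where
$$\log R_k^2=\binom{4k}{2k}\log(2k)\le\frac{2^{4k}\log(2k)}{\sqrt{2\pi k}}=o(2^{4k}).\tag{4}$$
For fixed large $k$ and sufficiently large $n$, Theorem 4.1 gives $\varphi(n,k)\ge(2^{t_k}-2)n$. This proves 1.

Since $R_k$ is increasing, statement 2 follows from (4) at $k=\lfloor\frac14\log\log n\rfloor$.

In case 3 we have $\log n\le2^{4k/(1+4\varepsilon)}$, so $t_k\ge2k\log n$ for large $n$. The minimum in Theorem 4.1 is then $(n/(64k))^{2k-14}=n^{(2-o(1))k}$. The matching upper bound is (1). □

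On each of the fifteen ICE instances of [5], the solver added fewer clique cuts than the model has rows. Theorem 3.2 shows that, for fixed $k$, linearly many cuts always suffice to reach the full clique bound. Its constant is far too large to account for the observed numbers. By Theorem 4.1, no argument based only on head and tail cardinalities can avoid doubly exponential growth in $k$, or carry the $O(n\log k)$ bit bound over from (LP) to (CLP). Our construction leaves open the best constants for small $k$ and for the hypergraphs that arise from timetables.
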